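# Multi-component Matching Queues with Substitution in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study queues in which a product is assembled from $K$ perishable components and the admissible products are the bases of an integer polymatroid. This covers substitutable parts, teams with flexible roles, and $K$-out-of-$N$ matching. Matches are instantaneous and first-come-first-matched. We assume balanced arrival rates, a functional central limit theorem for the arrivals, independent patience times with a Lipschitz scaling limit, and a compatible initial state, such as the empty one. We prove that the categories merge into partially ordered blocks, and that the heavy traffic limit is normally reflected in the cone of order-preserving vectors. The matching completion process is its smallest coordinate.

For Poisson arrivals and exponential patience, the heavy traffic and steady-state limits commute. If the patience rates are also equal, the limiting steady state is given by a Gaussian vector conditioned to respect the order. In that case one-way substitution leaves the limiting throughput loss unchanged when all roles have the same size. For roles of unequal size it can multiply the loss by a factor whose worst-case order is exactly $\sqrt{\log\log K}$.

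## 1 Introduction

We consider a station that receives components of several categories and combines them, $K$ at a time, into products. Several combinations of categories may be acceptable. As soon as the waiting components contain an acceptable combination, the oldest one is assembled and leaves. This is the first-come-first-matched (FCFM) discipline. A component that waits longer than its patience time is lost.

### 1.1 Motivation

Xie [24] analyzed the case of one acceptable combination, consisting of one component of each category. The number of matches is then the smallest of the $K$ net inputs, and the heavy traffic limit follows from this formula by continuous mapping. The conclusion of [24] proposes an extension to hypergraphs and singles out two problems: expressing the matching completion process through the inputs, and comparing the two orders of the limits $t\to\infty$ and $n\to\infty$.

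Alternative combinations are common. A high-grade part can replace a low-grade one, a player can take several roles in a team, and a quantum switch can join any $K$ of its users [17]. With such choices, the number of matches depends on the order of the arrivals as well as on their counts. The queue lengths are in general not Markov, even for Poisson input.

Some restriction on the hypergraph is needed, because on some hypergraphs every instantaneous discipline is unstable at rates that could be stabilized [15]. We work with polymatroids. They include the examples above, and by a theorem of Gale [6] they are the structures for which "the oldest combination" is always unambiguous.

### 1.2 Contributions

We solve both problems for polymatroids with balanced arrival rates, the second under Markovian assumptions.

(i) We obtain the joint heavy traffic limit of the queue lengths and the matching completion process (Theorem 2), and an asymptotic Little's law (Corollary 7). No resource pooling or general position condition is imposed.

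(ii) For Poisson arrivals and exponential patience, we prove convergence of the stationary distributions and their means. For equal patience rates we find the limit in closed form (Theorem 8).

(iii) In the latter setting we determine the effect of one-way substitution on the limiting loss (Theorem 11). It has no effect for roles of equal size, and otherwise its worst-case cost is a factor of order $\sqrt{\log\log K}$.

### 1.3 Literature Review

Assembly-like queues go back to Harrison [8]. For double-ended queues with abandonment, see [13, 14] for diffusion limits and [12] for scaling laws for the loss. The single-product model with $K$ categories is treated in [24], and with finite buffers in [25]. Gurvich and Ward [7] obtain asymptotically optimal discrete-review controls for matching networks with patient items. Stability of matching on hypergraphs is studied in [15, 18, 20]. We are not aware of an earlier diffusion limit for FCFM on a general class of overlapping hyperedges of size at least three.

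Partial orders of pooled components also appear in the heavy traffic steady state of bipartite first-come-first-served service systems [1, 9], where a product form is available. Flexibility is known to be harmful in some pairwise matching models [4], and the benefit of closing a chain of substitutions is due to Jordan and Graves [10].

Several of our tools are borrowed. Sequential greedy packing of matroid bases from random input was analyzed by Karger [11], and Lemma 10 is in that spirit. Discarding the components that will later abandon is a device from [24]. The scheme of state space collapse combined with an oscillation inequality follows Bramson [2] and Williams [23]. The estimates needed here are proved directly.

### 1.4 Organization

Section 2 defines the model, and Section 3 proves the heavy traffic limit. Section 4 gives Little's law, Section 5 treats the steady state, and Section 6 evaluates substitution. Section 7 concludes. The main convergence theorem is proved in the text, and the other proofs are in Appendix A.

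**Notation.** For a vector $x$ and a set $S$, write $x(S)=\sum_{v\in S}x_v$ and $\operatorname{osc}x=\max x-\min x$. The all-ones vector is $\mathbf 1$, and $\Rightarrow$ denotes weak convergence. Positive constants $C$ and $c$ do not depend on $n$ and may change from line to line.

## 2 Stochastic Model

Let $V$ be a finite set of categories. Let $r:2^V\to\mathbb Z_+$ be nondecreasing and submodular, with $r(\emptyset)=0$, $r(\{v\})\ge1$ and $r(V)=K\ge2$. For a set $I$ of components, $I(S)$ is the number of its members with category in $S$. We call $I$ *independent* if $I(S)\le r(S)$ for all $S\subseteq V$. This defines a matroid on every finite set of components [19, Section 11.1]. A *product* is an independent set of size $K$.

The choice $r(S)=|S|$ is the model of [24], and $r(S)=\min(|S|,K)$ is $K$-out-of-$|V|$ matching. If a product has $K$ slots and each category fits some of them, then by Hall's theorem we take $r(S)$ to be the number of slots that some category in $S$ fits.

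The waiting components, ordered by age, form the *pool*. The initial pool contains no product. When an arrival creates one, the pool is scanned from oldest to youngest, and each component is selected if the selection stays independent. The $K$ selected components leave. For every $i$, their $i$th oldest member is at least as old as that of any other available product [6].

### 2.1 Kits

Suppose for now that nothing abandons. Take kits $B_1,B_2,\dots$, initially empty. Place each component, in order of arrival and starting with the initial pool, in the first kit that remains independent. Then $B_1$ is the greedy selection from all components, $B_2$ is the greedy selection from the rest, and so on. Hence the $k$th FCFM product is $B_k$, and it is made when $|B_k|$ reaches $K$. The incomplete kits are those obtained by packing the current pool.

Let $F_k$ be the set of categories that $B_k$ would reject. Put
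$$h_v=\#\{k:v\in F_k\},\qquad N_j=\#\{k:|B_k|\ge j\},\qquad g_j=N_j-N_{j+1}.$$

**Lemma 1.**

(a) *We have $B_k(F_k)=r(F_k)$ and $F_{k+1}\subseteq F_k$, and every member of $B_{k+1}$ has its category in $F_k$. Consequently*
$$|B_{k+1}|\le r(F_k)\le |B_k|.\tag{1}$$

(b) *Suppose that $0<j<K$ and $g_j\ge2$. All kits of size $j$ reject the same set $S_j$, and $r(S_j)=j$. Kits of size at most $j$ contain only categories in $S_j$. An arrival joins a kit of size less than $j$ if and only if its category is in $S_j$.*

(c) *If a member of $B_k$ is deleted and the components are packed again, one kit of index $k'\ge k$ shrinks by one. For $l\ne k'$, both $|B_l|$ and $F_l$ are unchanged.*

Thus an arrival of category $v$ joins kit $h_v+1$, and the number of products is $N_K=\min_vh_v$.

### 2.2 Asymptotic Framework

In the $n$th system, $A_v^n(t)$ counts the arrivals of category $v$ in $(0,t]$, and no two arrivals are simultaneous. Let $Q^n_v(t)$ be the queue length and $R^n(t)$ the number of products made by time $t$.

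**Assumption 1** (Balance). There is $\lambda\in(0,\infty)^V$ with $\lambda(V)=K$ and $\lambda(S)\le r(S)$ for all $S$.

Equivalently, $\lambda$ is a convex combination of the category counts of products. So a supply at rates $n\lambda$ could be turned into $n$ products per unit time without waste. Define
$$\hat A^n_v(t)=\frac{A_v^n(t)-n\lambda_vt}{\sqrt n},\qquad \hat Q^n_v(t)=\frac{Q^n_v(t)}{\sqrt n},\qquad \hat R^n(t)=\frac{R^n(t)-nt}{\sqrt n}.$$

Call $S$ *tight* if $\lambda(S)=r(S)$. By submodularity, tight sets are closed under unions and intersections. Write $u\preceq v$ if every tight set containing $u$ contains $v$. The equivalence classes of this relation are the *blocks*, and $b(v)$ is the block of $v$. The blocks are partially ordered, and the tight sets are exactly the upward closed unions of blocks (see [5]).

Put $\rho_b=\lambda(b)$. This is a positive integer, because $b$ is the difference of two nested tight sets. For vectors indexed by blocks, set
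$$\langle x,y\rangle=\sum_b\rho_bx_by_b,\qquad \mathcal C=\{y: y_a\le y_b\text{ whenever }a\preceq b\},$$
and let $\|\cdot\|$ be the associated norm. For $x\in\mathbb R^V$, put $\bar x_b=x(b)/\rho_b$.

**Assumption 2** (Initial state and arrivals). Let $h^n(0)$ be obtained by packing the initial pool. Then
$$\big(h^n(0)/\sqrt n,\ \hat A^n\big)\Rightarrow\big((X_{b(v)}(0))_{v\in V},\ \xi\big),$$
where $X(0)\in\mathcal C$ and $\xi$ has continuous paths.

Necessarily $\min X(0)=0$. An empty initial pool gives $X(0)=0$.

**Assumption 3** (Patience). Patience times are positive, and are independent of each other, of the arrivals and of the initial pool. For initial components they run from time zero. In category $v$ they have distribution function $\Phi_v^n$, and
$$\sqrt n\,\Phi^n_v(x/\sqrt n)\to H_v(x),\qquad x\ge0,$$
where $H_v$ is Lipschitz and $H_v(0)=0$.

This covers any fixed distribution with a finite right derivative at zero, and the hazard rate scaling of [21] with bounded hazard rates. Set $\bar H(x)_b=\rho_b^{-1}\sum_{v\in b}\lambda_vH_v(x_b)$.

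## 3 Weak Convergence

We use normal reflection in a convex set [22]. For each continuous $f$ with $f(0)\in\mathcal C$, there is a unique continuous $\mathcal C$-valued path $y=\Gamma(f)$ such that $\ell=y-f$ starts at zero, has locally bounded variation, and satisfies
$$\langle z-y,d\ell\rangle\ge0\quad\text{for every continuous $\mathcal C$-valued path }z.\tag{2}$$
If $y'=\Gamma(f')$ and $f-f'$ has bounded variation, then (2) gives
$$d\|y-y'\|^2\le2\langle y-y',d(f-f')\rangle.\tag{3}$$

**Theorem 2.** *Under Assumptions 1–3, the system*
$$Y=\Gamma\Big(X(0)+\bar\xi-\int_0^\cdot\bar H(X(s))\,ds\Big),\qquad R=\min_bY_b,\qquad X=Y-R\mathbf 1\tag{4}$$
*has a pathwise unique solution. For $0<t_0<T$, we have jointly*
$$\hat R^n\Rightarrow R\ \text{ in }D[0,T],\qquad \hat Q_v^n\Rightarrow\lambda_vX_{b(v)}\ \text{ in }D[t_0,T],\quad v\in V.$$
*If $X(0)=0$, one may take $t_0=0$.*

For $r(S)=|S|$, the blocks are incomparable singletons and $\Gamma$ is the identity. With Markovian primitives, (4) is then the coupled equation of [24, Theorem 1]. In general, the categories of one block share a common waiting time. If $a\prec b$, then block $a$ substitutes for block $b$ just enough to keep $X_a\le X_b$. We exclude time zero for the queues because the initial pool may have the wrong composition within a block.

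The proof is pathwise. In Sections 3.1 and 3.2 there is no abandonment, the input is deterministic, and Assumption 1 holds.

### 3.1 Oscillation Inequality

We always have $\lambda(F_k)\le r(F_k)\le|B_k|$. Call $B_k$ *regular* if both inequalities are equalities. Then $F_k$ is tight and contains the category of every member of $B_k$. Empty and complete kits are regular.

Let $\Delta$ be the number of irregular kits. By (1), at most $K$ kits have $r(F_k)<|B_k|$. Moreover, $F_k$ fails to be tight exactly when $h_v<k\le h_u$ for some $u\preceq v$. Therefore
$$\max_{u\preceq v}(h_u-h_v)\le\Delta\le K+\sum_{u\preceq v}(h_u-h_v)^+.\tag{5}$$

For $0\le j\le K$, define
$$P_j(t)=\sum_k\min(j,|B_k(t)|)-jnt.$$
Then $P_j-P_{j-1}=N_j-nt$ and $2P_j-P_{j-1}-P_{j+1}=g_j$. Write $\tilde A=\sqrt n\hat A^n$ and
$$\omega(s,t)=1+\sum_v\ \sup_{s\le s'\le t'\le t}|\tilde A_v(t')-\tilde A_v(s')|.$$
An arrival changes only one kit. So if $g_j\ge2$ throughout $[s,t]$, the set $S_j$ is constant there, and Lemma 1(b) gives
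$$P_j(t)-P_j(s)=\sum_{v\in S_j}\big(\tilde A_v(t)-\tilde A_v(s)\big)-n(t-s)\big(r(S_j)-\lambda(S_j)\big).\tag{6}$$

**Lemma 3.** *There is a constant $C$, depending only on $K$, such that for all $s\le t$ and all $j$,*
$$-C\big(\omega(s,t)+\Delta(s)\big)\le P_j(t)-P_j(s)\le C\omega(s,t).$$

### 3.2 State Space Collapse and Reflection

When many kits are irregular, (6) forces some $P_j$ to fall at a rate of order $n$. Lemma 3 shows that this cannot last.

**Proposition 4.** *Suppose that $\hat A^n\to\xi$ uniformly on $[0,T]$, with $\xi$ continuous, and that the initial pools have size $O(\sqrt n)$. If $t_n\le T$ and $\sqrt n\,t_n\to\infty$, then $\sup_{[t_n,T]}\Delta=o(\sqrt n)$. If $\Delta(0)=o(\sqrt n)$, the same holds on $[0,T]$.*

**Proposition 5.** *Suppose that $\hat A^n\to\xi$ as above, and that $h^n_v(0)/\sqrt n\to x_{b(v)}$ with $x\in\mathcal C$. Then, uniformly on $[0,T]$,*
$$\frac{h_v^n(t)-nt}{\sqrt n}\to\Gamma(x+\bar\xi)_{b(v)}(t).$$

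### 3.3 Removing the Abandoning Components

Return to the system with abandonment, and fix a sample path and a time $\sigma$. Form the *thinned system* by removing from the input every component, initial or not, that abandons in $[0,\sigma]$. The remaining components are made infinitely patient.

For any component $i$, removed or not, let $k(i)$ be the first kit that accepts $i$ after the retained components older than $i$ have been packed. Let $w(i)$ be the time from the arrival of $i$ until the thinned system completes kit $k(i)$. Initial components are regarded as arriving at time zero.

**Lemma 6.** *On $[0,\sigma]$ the two systems make the same products at the same times, and their pools agree at time $\sigma$. If product $k(i)$ is made by time $\sigma$, then $i$ is absent from the original system once it is made.*

### 3.4 Proof of Theorem 2

*Step 1: reduction to a sample path.* Let $J_v^n(t,x)$ count the arrivals of category $v$ in $(0,t]$ with patience at most $x/\sqrt n$. Given the arrivals it is binomial, so Chebyshev's inequality gives
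$$J_v^n(t,x)/\sqrt n\to\lambda_vtH_v(x)\tag{7}$$
in probability. By monotonicity the convergence is locally uniform in $(t,x)$.

The initial pool has at most $K(1+\max_vh_v^n(0))$ members. So for each $x$, the number of them with patience at most $x/\sqrt n$ is $o(\sqrt n)$ in probability. By Skorokhod's representation theorem, we may assume that these limits and those in Assumption 2 hold almost surely. Fix such a sample path.

*Step 2: an a priori bound.* The drift in (4) is Lipschitz in $Y$, so (3) and Gronwall's inequality give uniqueness. Comparing a solution with $\Gamma(X(0)+\bar\xi)$ in the same way gives a finite $M$, depending on the sample path and on $T$, with the following property. Every solution on an interval $[0,\sigma]\subseteq[0,T]$ has $\max_bX_b\le M-1$ there.

*Step 3: a subsequential limit.* Let $\sigma_n$ be the smaller of $T$ and the first time at which a component in the pool has waited $M/\sqrt n$. Thin the system at $\sigma_n$. Let $L^n_v(t)$ count the removed arrivals of category $v$ in $(0,t]$.

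Every removed component has patience at most $M/\sqrt n$, so the increments of $L_v^n$ are bounded by those of $J_v^n(\cdot,M)$. Thus every subsequence has a further subsequence along which $\sigma_n\to\sigma$ and $L^n/\sqrt n\to L$ uniformly on $[0,T+1]$, with $L$ Lipschitz.

By Lemma 1(c), thinning changes $h^n(0)$ by $o(\sqrt n)$. Proposition 5 therefore applies to the thinned systems on $[0,T+1]$, with limit
$$y=\Gamma(X(0)+\bar\xi-\bar L).$$
Their centered and scaled product counts converge to $\min y$. Put $x=y-(\min y)\mathbf 1$.

A component $i$ of category $v$ arriving at time $t>0$ has $k(i)=h_v^n(t-)+1$, where $h^n$ refers to the thinned system. Since $\min y$ is continuous, that system makes $s\sqrt n+o(\sqrt n)$ products in $[t,t+s/\sqrt n]$, uniformly for $t\le T$ and bounded $s$. Hence
$$\sqrt n\,w(i)=x_{b(v)}(t)+o(1)\tag{8}$$
uniformly over arrivals in $(0,T]$. For initial components, the same argument gives $\sqrt n\,w(i)\le\max x(0)+o(1)$.

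*Step 4: identification.* Fix $s<t<\sigma$ and consider an arrival $i$ in $(s,t]$. By Lemma 6, for large $n$ it is removed if its patience is less than $w(i)$, and retained if its patience exceeds $w(i)$. From (7) and (8),
$$H_v\Big(\min_{[s,t]}x_{b(v)}\Big)\le\frac{L_v(t)-L_v(s)}{\lambda_v(t-s)}\le H_v\Big(\max_{[s,t]}x_{b(v)}\Big).$$
So $L_v=\lambda_v\int_0^\cdot H_v(x_{b(v)}(s))\,ds$ on $[0,\sigma]$, and $y$ solves (4) there. Step 2 gives $\max x\le M-1$ on $[0,\sigma]$.

If $\sigma_n<T$, Lemma 6 shows that some component arriving by $\sigma_n$ has $w(i)\ge M/\sqrt n$. For large $n$ this contradicts Step 3. Thus $\sigma_n=T$ eventually, and $y$ solves (4) on $[0,T]$. This proves existence. By uniqueness the whole sequence converges, so $\hat R^n\to R$ and (8) holds with $x=X$.

*Step 5: the queues.* Let $t\in[t_0,T]$, $\eta>0$ and $b=b(v)$. For large $n$, uniformly in $t$, Lemma 6 and (8) have two consequences.

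- The initial components have left by time $t$. So have the arrivals of category $v$ before $t-(X_b(t)+\eta)/\sqrt n$.
- The arrivals of category $v$ in $(t-(X_b(t)-\eta)^+/\sqrt n,\ t]$ are unmatched at time $t$. By (7), only $o(\sqrt n)$ of them have abandoned.

Since $\xi$ is continuous, a window of length $s/\sqrt n$ contains $\lambda_vs\sqrt n+o(\sqrt n)$ arrivals of category $v$. Letting $\eta\downarrow0$ gives $\hat Q^n_v\to\lambda_vX_b$ uniformly on $[t_0,T]$.

Finally, on $[0,t_0]$ the pool has size at most $K(1+\operatorname{osc}h^n)+\sum_vL_v^n(t_0)+o(\sqrt n)$. If $X(0)=0$, this bound divided by $\sqrt n$ vanishes as $n\to\infty$ and then $t_0\downarrow0$. ∎

## 4 Asymptotic Little's Law

The estimate (8) also relates the queues to the waiting times of individual components.

**Corollary 7.** *Let Assumptions 1–3 hold and let $0<t_0<T$. For a matched component $i$, let $v_i$, $t_i$ and $W_i$ be its category, arrival time and waiting time. Then*
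$$\max_{i:\ t_0\le t_i\le T}\big|\hat Q^n_{v_i}(t_i)-\lambda_{v_i}\sqrt n\,W_i\big|\to0\quad\text{in probability.}$$

## 5 Convergence of Steady States

Let Assumption 1 hold. In this section the arrivals are independent Poisson processes with rates
$$\lambda_v^n=n\lambda_v+\sqrt n\,\beta_v+o(\sqrt n),$$
and patience in category $v$ is exponential with rate $\delta_v>0$.

The ordered pool is then a Markov chain whose size is dominated by an $M/M/\infty$ queue. It has a unique stationary law. Let $Q^n(\infty)$ be the stationary queue vector and $\theta_n$ the stationary number of products per unit time.

Put $\delta_b=\rho_b^{-1}\sum_{v\in b}\lambda_v\delta_v$. In (4) we now have $\bar H(x)_b=\delta_bx_b$. The $\bar\xi_b$ are independent Brownian motions with drifts $\bar\beta_b$ and variances $1/\rho_b$. The limit $X$ is a Markov process on $\{x\in\mathcal C:\min x=0\}$.

**Theorem 8.** *Under these assumptions the following hold.*

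(a) *The process $X$ has a unique stationary law. Writing $X(\infty)$ for a vector with this law, $X(t)\Rightarrow X(\infty)$ from every initial state.*

(b) *We have $\hat Q^n(\infty)\Rightarrow(\lambda_vX_{b(v)}(\infty))_{v\in V}$, with convergence of the means. Moreover,*
$$\Lambda:=\lim_{n\to\infty}\frac{n-\theta_n}{\sqrt n}=\frac1K\Big(\sum_b\rho_b\delta_b\,E X_b(\infty)-\beta(V)\Big).\tag{9}$$

(c) *Suppose that $\delta_b=\delta$ for every block. Let the $Z_b$ be independent normal variables with means $\bar\beta_b/\delta$ and variances $1/(2\delta\rho_b)$. Then $X(\infty)$ has the law of $Z-(\min Z)\mathbf 1$ conditioned on $Z\in\mathcal C$.*

The closed form in (c) arises because the same weights $\rho_b$ govern both the reflection and the Poisson noise. The proof of (a) and (b) uses two estimates. The rate in the first does not deteriorate with $K$.

**Lemma 9.** *Two solutions of (4) driven by the same $\xi$ satisfy*
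$$\operatorname{osc}(X-X')(t)\le e^{-\delta_*t}\operatorname{osc}(X-X')(0),\qquad\delta_*=\min_b\delta_b.$$

**Lemma 10.** *We have $E\,e^{-\hat R^n(1)}\le C$, uniformly in $n$ and in the initial pool.*

## 6 The Value of Substitution

Consider a product with $m\ge2$ roles, where role $a$ has $r_a\ge1$ slots. Category $a$ arrives as a Poisson process of rate $nr_a$, and all patience rates equal $\delta$. A directed graph $\mathcal G$ on the roles describes substitution: category $a$ fits its own slots, and also the slots of role $b$ if $a\to b$.

A set is tight exactly when no edge leaves it. So the blocks are the strongly connected components of $\mathcal G$, ordered by reachability. The weighted mean $\langle\mathbf 1,Z\rangle/K$ is independent of the differences $Z_a-Z_b$. After rescaling $Z$, Theorem 8 therefore gives the loss coefficient
$$\Lambda(\mathcal G)=\sqrt{\delta/2}\;E\big[-\min_bZ_b\ \big|\ Z\in\mathcal C\big],\qquad Z_b\sim N(0,1/\rho_b)\text{ independent}.\tag{10}$$
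Let $\Lambda_0$ be its value for the graph with no edges.

**Theorem 11.** *In this model the following hold.*

(a) *If $\mathcal G$ is strongly connected, then $\Lambda(\mathcal G)=0$.*

(b) *If $\mathcal G$ is acyclic and $r_1=\dots=r_m$, then $\Lambda(\mathcal G)=\Lambda_0$.*

(c) *There are absolute constants $c,C>0$ such that, for all large $K$,*
$$c\sqrt{\log\log K}\le\max\frac{\Lambda(\mathcal G)}{\Lambda_0}\le C\sqrt{\log\log K}.$$
*The maximum is over all models with at most $K$ slots and all graphs. A directed path achieves the lower bound.*

**Example 1** (Closing a chain). Take $K$ roles with one slot each. Let each category replace the next one, or even all later ones. By (b), the loss coefficient is the same as with no substitution, and it is asymptotic to $\sqrt{\delta\log K}$ as $K\to\infty$. Adding the single edge $K\to1$ makes it zero.

**Example 2** (Harmful substitution). Take two roles with $r_1=1$ and $r_2=2$, and the edge $1\to2$. Then (10) gives $\Lambda(\mathcal G)=\frac43\Lambda_0$.

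Part (c) rests on the following estimate for ordered Gaussian variables.

**Lemma 12.** *Let $Z_k\sim N(0,1/\rho_k)$, $1\le k\le m$, be independent, and condition on $Z_1\le\dots\le Z_m$. Put $s_k=\rho_1+\dots+\rho_k$. Under the conditional law,*
$$\sum_k\frac{P(Z_k<0)}{s_k}\le E\big[(Z_1^-)^2\big]\le2\sum_k\frac{P(Z_k<0)}{s_k},$$
*where $z^-=\max(-z,0)$.*

## 7 Conclusion

For balanced polymatroid systems, the minimum formula for matching completions survives in heavy traffic, provided that the block inputs are first reflected in an order cone. The product structure enters the limit only through the blocks and their order. Under Markovian assumptions, this description also gives the steady state and the throughput loss.

We have not treated categories that are oversupplied at order $n$, or steady states with non-exponential patience. Theorem 11 also raises a control question that we leave open: how much of the value of one-way substitution can be recovered by delaying matches?

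## Appendix A Proofs

### A.1 Proof of Lemma 1

(a) Say that $B_k$ saturates $S$ if $B_k(S)=r(S)$. A category is rejected exactly when it lies in a saturated set. By submodularity, unions of saturated sets are saturated, so $F_k$ is the largest one. Every member of $B_{k+1}$ was rejected by $B_k$, and $F_k$ only grows as components are added. This proves (1).

If $B_{k+1}$ saturates $S$, then $r(S)=B_{k+1}(S\cap F_k)\le r(S\cap F_k)$. Submodularity gives $r(S\cup F_k)=r(F_k)$. So $B_k$ saturates $S\cup F_k$, and $S\subseteq F_k$.

(b) Let $B_k$ be the first kit of size $j$, and put $S_j=F_k$. Since $|B_{k+1}|=j$, (1) gives $r(S_j)=j$. By (a), $B_k$ and all later kits contain only categories in $S_j$. Those of size $j$ thus saturate $S_j$, and by nesting they reject nothing else. A category in $S_j$ is rejected by all kits of size at least $j$. Any other category is accepted by $B_k$ at the latest.

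(c) Let $U_l=B_l\cup B_{l+1}\cup\cdots$. The kit $B_l$ consists of the members of $U_l$ that are not spanned by older members. Its size is the rank of $U_l$, and $F_l$ depends only on the span of $U_l$. Suppose that the new $U_l$ is $U_l-i$, as holds for $l=1$. There are three cases.

- If $i\notin B_l$, the kit is unchanged, and the new $U_{l+1}$ is $U_{l+1}-i$.
- If $i\in B_l$ and the rank is unchanged, the kit becomes $B_l-i+i'$ for some $i'\in U_{l+1}$. The span is unchanged, and the new $U_{l+1}$ is $U_{l+1}-i'$.
- If the rank drops, the kit becomes $B_l-i$, and all later kits are unchanged.

The first case applies for $l<k$, and the induction ends with the third. ∎

### A.2 Proof of Lemma 3

Write $\omega=\omega(s,t)$.

*Upper bound.* Let $D_j=\sup_{[s,t]}P_j-P_j(s)\ge0$. Then $D_0=0$ and $D_K\le\omega$. Fix $0<j<K$ and $t'\in[s,t]$. If $g_j(t')\le1$, put $s'=t'$. Otherwise let $s'$ be the smallest point of $[s,t']$ such that $g_j\ge2$ on $[s',t']$. By (6),
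$$P_j(t')\le P_j(s')+\omega-1.$$
If $s'>s$, then $g_j(s')\le2$, because $g_j$ has unit jumps. Using also $g_j(s)\ge0$, we get
$$P_j(s')\le\tfrac12(P_{j-1}+P_{j+1})(s')+1\le P_j(s)+\tfrac12(D_{j-1}+D_{j+1})+1.$$
In every case, $D_j\le\frac12(D_{j-1}+D_{j+1})+\omega$. Thus $D_j-\omega j(K-j)$ is convex in $j$, and so it is at most $\omega$.

*Lower bound.* Let $e_j=P_j(t)-P_j(s)$. Call $j$ good if $j\in\{0,K\}$, or if $g_j(s)\ge2$ and $S=S_j(s)$ is tight. We claim that $e_j\ge-\omega$ for good $j$. This is clear for $j\in\{0,K\}$.

In the other case, every later arrival with category in $S$ joins a kit that had size less than $j$ at time $s$. Such a kit then held only categories in $S$, and it never holds more than $r(S)=j$ components with these categories. Hence $\sum_k\min(j,|B_k|)$ grows over $(s,t]$ by at least the number of arrivals with category in $S$. Since $\lambda(S)=j$, the claim follows.

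If $j$ is not good, then $g_j(s)\le1+\Delta(s)$, and so
$$2e_j-e_{j-1}-e_{j+1}=g_j(t)-g_j(s)\ge-1-\Delta(s).$$
Therefore $e_j+\frac12(1+\Delta(s))j(K-j)$ is concave between consecutive good indices, and so it is at least $-\omega$. ∎

### A.3 Proof of Proposition 4

Choose $\varepsilon>0$ with $r(S)-\lambda(S)\ge\varepsilon$ for every set $S$ that is not tight. Fix $\kappa>0$ and put $\tau=\kappa/(2K^2\sqrt n)$. On intervals of length $O(n^{-1/2})$, we have $\omega=o(\sqrt n)$ uniformly.

Suppose that $\Delta(s)\ge\kappa\sqrt n$ and $s+\tau\le T$. Some size $j$ is shared by at least $\kappa\sqrt n/K$ irregular kits, so for large $n$ the set $S_j$ is defined and is not tight. There are at most $\kappa\sqrt n/(2K)+o(\sqrt n)$ arrivals in $(s,s+\tau]$. Hence $g_j\ge2$ throughout this interval.

By (6), $P_j$ falls by at least $\varepsilon n\tau-o(\sqrt n)$. By Lemma 3, every other $P_i$ rises by at most $o(\sqrt n)$. So for large $n$, the sum $\sum_iP_i$ falls by at least $c\kappa\sqrt n$, where $c=\varepsilon/(4K^2)$.

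Now suppose that $\Delta\ge\kappa\sqrt n$ throughout $[s,s+q\tau]\subseteq[0,T]$, for a fixed integer $q$. Adding $q$ such decrements and using the lower bound of Lemma 3 gives
$$qc\kappa\sqrt n\le C\Delta(s)+o(\sqrt n).\tag{11}$$
Since $\Delta(0)=O(\sqrt n)$, it follows that $\Delta$ falls below $\kappa\sqrt n$ within time $O(n^{-1/2})$.

The jumps of $\Delta$ have size one, so any later excursion above this level starts with $\Delta\le\kappa\sqrt n+1$. By (11), it lasts at most $q_0\tau$, where $q_0$ does not depend on $\kappa$. During the excursion, $\Delta$ grows by at most $Knq_0\tau+o(\sqrt n)$. Thus $\Delta\le C\kappa\sqrt n$ from the first time it is below $\kappa\sqrt n$, for large $n$ and with $C$ independent of $\kappa$. Letting $\kappa\downarrow0$ proves both claims. ∎

### A.4 Proof of Proposition 5

By (5) and Proposition 4, $\sup_{[0,T]}\Delta=o(\sqrt n)$.

*Compactness.* We first show that each $h_v$ equals one of $N_1,\dots,N_K$. If $h_v=0$, then $N_K=0$. If $h_v=k\ge1$, then $F_k\ne F_{k+1}$. Kits of equal size reject the same set, so $|B_k|>|B_{k+1}|$ and $k=N_{|B_k|}$.

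By Lemma 3, on $[s,t]$ each centered path $N_j-n\,\cdot$ stays in an interval of length $\eta=C(\omega(s,t)+\Delta(s))$. The path $h_v-n\,\cdot$ stays in the union of these $K$ intervals and has jumps of size at most one. Its oscillation is therefore at most $K(\eta+1)$.

By the Arzelà–Ascoli argument, every subsequence has a further subsequence along which the scaled paths converge uniformly to continuous limits. By (5), these limits have the form $y_{b(v)}$ with $y(t)\in\mathcal C$. Put $\ell=y-x-\bar\xi$. For tight $S$, let $\mathbf 1_S$ be the indicator of its blocks and put $\ell_S=\langle\mathbf 1_S,\ell\rangle$. The increments of $\ell_S$ are the limits of those of $\ell^n_S/\sqrt n$, where
$$\ell_S^n=\sum_{v\in S}(\lambda_vh_v-A_v^n)=\sum_k\lambda(F_k\cap S)-\sum_{v\in S}A^n_v.$$

*Each $\ell_S$ is nondecreasing.* Consider a kit that is regular at times $s<t$, with rejected sets $F\subseteq F'$ at these times. At time $s$ it holds $\lambda(F)$ components, all with categories in $F$. Any member with category in $S$ that it gains in $(s,t]$ has its category in $F'\cap S$.

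The set $F\cup(F'\cap S)$ is tight. So independence bounds the number of such new members by
$$\lambda(F\cup(F'\cap S))-\lambda(F)=\lambda(F'\cap S)-\lambda(F\cap S).$$
Every other kit gains at most $K$ members. Summing over kits gives $\ell^n_S(t)-\ell_S^n(s)\ge-K(\Delta(s)+\Delta(t))$.

*The path $\ell_V$ is zero.* This follows from $\sum_k|B_k|=\sum_k\lambda(F_k)+O(\Delta)$.

*Complementarity.* For a tight set $S\ne\emptyset,V$ and $z\in\mathcal C$, put
$$d_S(z)=\Big(\min_{b\subseteq S}z_b-\max_{b\not\subseteq S}z_b\Big)^+.$$
Suppose that $d_S(y)>0$ on $[s,t]$. For large $n$, at each time in this interval at least three kits have $F_k=S$. By (1), all but the first of them have size $j=r(S)$. So (6) applies with $S_j=S$, and its last term vanishes.

Every $F_k$ contains $S$ or is contained in it. Hence $\min(j,|B_k|)=\lambda(F_k\cap S)$ for regular kits. It follows that $\ell^n_S$ varies by $O(\sup\Delta)$ on $[s,t]$, so $\ell_S$ is constant there.

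*Identification.* The vectors $\mathbf 1_S$ span the block space, so $\ell$ has bounded variation. Each $z\in\mathcal C$ has the decomposition
$$z=(\min z)\mathbf 1+\sum_Sd_S(z)\mathbf 1_S.$$
The three properties above give $\langle z,d\ell\rangle\ge0$ for every continuous $\mathcal C$-valued $z$, and $\langle y,d\ell\rangle=0$. This proves (2). Hence $y=\Gamma(x+\bar\xi)$, and the whole sequence converges. ∎

### A.5 Proofs of Lemma 6 and Corollary 7

We show by induction over events that the thinned pool is the original pool without its removed members. If the original pool contains no product, neither does the thinned pool. If it contains one, the selected components are matched and so are not removed. Deleting unselected components does not affect the scan, so both systems select the same product. By time $\sigma$ all removed components have left, and the pools agree.

A retained component $i$ belongs to product $k(i)$. Suppose that a removed component $i$ were present when this product was selected. The scan would reach $i$ holding exactly the members of $B_{k(i)}$ older than $i$. By the definition of $k(i)$ it would then select $i$, which is impossible because $i$ abandons. This proves Lemma 6.

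For the corollary, run the proof of Theorem 2 with horizon $T+1$. For large $n$, every matched component arriving by time $T$ has $W_i=w(i)$. Now combine (8) with Step 5. ∎

### A.6 Proof of Lemma 9

The path $D=Y-Y'$ is continuous and has bounded variation. For $\alpha>0$, put
$$\phi=\frac1\alpha\log\sum_b\rho_be^{\alpha D_b},\qquad p_b=\frac{e^{\alpha D_b}}{\sum_a\rho_ae^{\alpha D_a}}.$$
Then $d\phi=\langle p,dD\rangle$. Since $p_b\le1$, we have $p_b-p_a\le\alpha(D_b-D_a)^+$ for all $a,b$. For $a\preceq b$,
$$-(Y'_b-Y'_a)\le D_b-D_a\le Y_b-Y_a.$$
Hence $Y-p/\alpha$ and $Y'+p/\alpha$ lie in $\mathcal C$. By (2), $\langle p,d\ell-d\ell'\rangle\le0$, and so
$$\phi(t)-\phi(s)\le-\int_s^t\sum_b\rho_bp_b\delta_b(X_b-X_b')\,du.$$

As $\alpha\to\infty$, the probability weights $\rho_bp_b$ concentrate on the maximizers of $D$. These also maximize $X-X'$, and $\max(X-X')\ge0$ because both vectors have minimum zero. Therefore
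$$\max D(t)-\max D(s)\le-\delta_*\int_s^t\max(X-X')\,du.$$
Add the same inequality with the two solutions exchanged. Since $\operatorname{osc}D=\operatorname{osc}(X-X')$ and $s\le t$ are arbitrary, the exponential bound follows. ∎

### A.7 Proof of Lemma 10

At each time, list the products already made and then the kits obtained by packing the current pool. Put $\gamma=e^{-1/\sqrt n}$ and
$$\Psi=\sum_{k\ge1}(K-|B_k|)\gamma^k.$$
Let $\nu=\min_v\lambda_v^n/\lambda_v$, so that $\nu=n+O(\sqrt n)$.

An arrival of category $v$ lowers $\Psi$ by $\gamma^{h_v+1}$. Since $\lambda(F_k)\le|B_k|$,
$$\sum_v\lambda_v^n\gamma^{h_v+1}=(1-\gamma)\sum_k\gamma^k\lambda^n(V\setminus F_k)\ge\nu(1-\gamma)\Psi.$$
By Lemma 1(c), an abandonment from $B_k$ raises $\Psi$ by at most $\gamma^k$. An incomplete kit has $|B_k|\le K(K-|B_k|)$. So abandonments contribute a drift of at most $K\delta^*\Psi$, where $\delta^*=\max_v\delta_v$.

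We also have $\gamma^{R^n+1}/(1-\gamma)\le\Psi\le K\gamma/(1-\gamma)$. Dynkin's formula now gives
$$E\gamma^{R^n(1)}\le K\exp\big(K\delta^*-\nu(1-\gamma)\big).$$
Multiply by $e^{\sqrt n}$ and use $\nu(1-\gamma)=\sqrt n+O(1)$. ∎

### A.8 Proof of Theorem 8

Start each system in stationarity. Flow balance gives
$$\sum_v\delta_vE\hat Q_v^n(\infty)=\beta(V)-K\,E\hat R^n(1)+o(1).\tag{12}$$
By Lemma 10 and Jensen's inequality, the right side is bounded above. Hence $\hat Q^n(\infty)$ and $h^n(0)/\sqrt n$ are tight.

*Collapse in stationarity.* Thin the system at $t_n=n^{-1/4}$. The expected number of removed components is $O(n^{1/4})$, so the scaled thinned arrivals have the same limit $\xi$. Apply Proposition 4 along subsequences, using Skorokhod representation. It gives $\Delta(t_n)/\sqrt n\to0$ in probability.

By Lemma 6, the thinned pool at time $t_n$ is the stationary pool, and $\Delta$ is a function of the pool. So by (5), Assumption 2 holds along every subsequence on which $h^n(0)/\sqrt n$ converges in law. The limit $X(0)$ is independent of $\xi$.

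*Distributions.* Along such a subsequence, Theorem 2 gives $\hat Q^n(t)\Rightarrow(\lambda_vX_{b(v)}(t))_v$ for each $t>0$. The law of $X(t)$ therefore does not depend on $t>0$. By continuity it is also the law of $X(0)$, so it is stationary.

Since $\max_b|X_b-X_b'|\le\operatorname{osc}(X-X')$, Lemma 9 gives uniqueness of the stationary law and convergence to it. This proves (a) and the weak convergence in (b).

*Means.* Fatou's lemma gives $\liminf E\hat Q_v^n(\infty)\ge\lambda_vEX_{b(v)}(\infty)$ for each $v$, so $X(\infty)$ is integrable. Taking $z=Y\pm\mathbf 1$ in (2) shows that $\langle\mathbf 1,\ell\rangle=0$. In stationarity, (4) then yields
$$K\,ER(1)=\beta(V)-\sum_b\rho_b\delta_bEX_b(\infty).$$
By Lemma 10, the negative parts of $\hat R^n(1)$ are uniformly integrable. Thus $\liminf E\hat R^n(1)\ge ER(1)$, and (12) gives
$$\limsup_n\sum_v\delta_vE\hat Q_v^n(\infty)\le\sum_v\delta_v\lambda_vEX_{b(v)}(\infty).$$
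Together with the lower bounds, this proves convergence of each mean. Formula (9) follows from (12), since $\theta_n=ER^n(1)$.

*The Gaussian law.* Suppose that $\delta_b=\delta$ for all $b$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The cone $\mathcal C$ is invariant under translation along $\mathbf 1$. So $U=\Pi Y$ is normally reflected in $\mathcal C\cap\mathbf 1^\perp$, which has nonempty interior in $\mathbf 1^\perp$.

The noise of $U$ is a standard Brownian motion for $\langle\cdot,\cdot\rangle$. Its drift is $-\nabla\varphi$, where
$$\varphi(u)=\tfrac\delta2\|u-\Pi\bar\beta/\delta\|^2.$$
It is classical that such a reflected gradient diffusion has invariant density proportional to $e^{-2\varphi}$ on its convex domain; this follows, for example, from the penalization scheme of [16]. That density is the density of $\Pi Z$ given $Z\in\mathcal C$. Finally, $X=U-(\min U)\mathbf 1$. ∎

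### A.9 Proof of Lemma 12

Put $\zeta_k=z_k^-$ and $\zeta_{m+1}=0$. On the chamber $z_1\le\dots\le z_m$, consider the vector field whose first $k$ coordinates equal $\zeta_k-\zeta_{k+1}$ and whose other coordinates vanish. It is Lipschitz and tangent to every face. Its divergence is $-1$ where $z_k<0$, and zero where $z_k>0$.

Integrate by parts against $\exp(-\frac12\sum_j\rho_jz_j^2)$. Wherever the field is nonzero, $z_j=-\zeta_j$ for $j\le k$. We obtain
$$E\Big[(\zeta_k-\zeta_{k+1})\sum_{j\le k}\rho_j\zeta_j\Big]=P(Z_k<0).$$
The inner sum lies between $s_k\zeta_k$ and $s_k\zeta_1$. Therefore
$$\tfrac12E[\zeta_k^2-\zeta_{k+1}^2]\le\frac{P(Z_k<0)}{s_k}\le E[(\zeta_k-\zeta_{k+1})\zeta_1].$$
Sum over $k$. ∎

### A.10 Proof of Theorem 11

In (a) there is a single block, so (10) vanishes.

In (b) the blocks are the roles, and the $Z_b$ are i.i.d. The event $Z\in\mathcal C$ depends only on their ranking, which is independent of their minimum.

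*Upper bound in (c).* We may assume that there are at least two blocks. Put $\mu=E\max_bZ_b$, without conditioning. Each block variable can be realized as a weighted average of the variables of its roles in the model with no edges. Hence $\sqrt{\delta/2}\,\mu\le\Lambda_0$.

Sort the block weights as $\rho_{(1)}\le\rho_{(2)}\le\cdots$. By Jensen's inequality, $\mu$ is at least $\rho_{(k)}^{-1/2}$ times the expected maximum of $k$ independent standard normal variables. Since there are at least two blocks, also $\mu\ge(2\pi\rho_{(1)})^{-1/2}$. Thus
$$\rho_{(k)}\ge c\log(k+1)/\mu^2\quad\text{for all }k.$$
So in every ordering of the blocks, $s_k\ge ck\log(k+1)/\mu^2$. Conditionally on any total order, Lemma 12 gives
$$E\big[((\min Z)^-)^2\big]\le C\mu^2\sum_{k\le K}\frac1{k\log(k+1)}\le C\mu^2\log\log K.$$
The law conditioned on $\mathcal C$ is a mixture of these conditional laws. The bound follows from (10) and the Cauchy–Schwarz inequality.

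*Lower bound in (c).* Let $l=\lfloor\sqrt K\rfloor$ and $m=2l$. Take the path $1\to2\to\dots\to m$, with
$$r_k=r_{m+1-k}=\lceil\log(k+1)\rceil,\qquad1\le k\le l.$$
For large $K$ this model has at most $K$ slots. Without conditioning,
$$P(\max Z>t)\le2\sum_{k\ge1}(k+1)^{-t^2/2}.$$
The right side is integrable over $t\ge2$, so $\Lambda_0\le C\sqrt\delta$.

Now condition on $Z_1\le\dots\le Z_m$. This law is invariant under $Z_k\mapsto-Z_{m+1-k}$. For $k\le l$, we get
$$P(Z_k<0)\ge P(Z_{m+1-k}<0)=P(Z_k>0),$$
so $P(Z_k<0)\ge\frac12$. Since $s_k\le k\lceil\log(k+1)\rceil$ for these $k$, Lemma 12 gives $EZ_1^2\ge c\log\log K$.

By the Brascamp–Lieb inequality [3], conditioning a Gaussian vector on a convex set does not increase the variance of a linear functional. So $\operatorname{Var}Z_1\le1/r_1=1$. Also $EZ_1\le0$, since $Z_1\le Z_m$ and $EZ_m=-EZ_1$. Therefore
$$-EZ_1\ge\sqrt{c\log\log K-1}$$
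for large $K$, and (10) completes the proof. ∎
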